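# The Stage Complexity of Newton Matching: One Exponential per Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Matching, introduced by Li, Wang, Giaretta, and Azizan, fine-tunes a flow model by Newton steps on the reverse Kullback–Leibler (KL) divergence. Every stage decreases the objective, and the convergence is locally quadratic. To our knowledge, no bound is available on the number of stages needed from a general starting point.

In this paper, we determine the worst case for targets supported on $n+1$ points. Let $L$ be the range of the scaled reward, and let $\exp_q$ be the $q$-fold iterated exponential. The full-step iteration always converges, and it reaches any fixed accuracy within $\exp_{n-1}(O(L/\log L))$ stages. On an explicit simplex with edge lengths in $[1,3/2]$, it needs $\exp_{n-1}(\Omega(L/\log L))$ stages, as does every damped iteration with stepsizes bounded away from zero. Even under an arbitrarily small reward, reaching accuracy $\varepsilon$ can take $\exp_{n-4}(1/\varepsilon)$ stages. For full steps, both lower bounds extend to mixtures of narrow Gaussians. In contrast, on finite supports, continuation in the inverse temperature reaches any fixed accuracy in $O(L^2)$ stages.

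## 1 Introduction

Reward fine-tuning turns a generative model with terminal law $\rho_0$ into one with terminal law $\pi\propto\rho_0e^{\tau r}$. Newton Matching [1] does so in stages. Each stage adds a posterior covariance to the current velocity field, and then replaces the result by the canonical field with the same terminal law. With stepsize $\eta=\lambda\tau$, $\lambda\in(0,1]$, the density is updated by

$$\rho^+=\rho^{1-\lambda}\pi^{\lambda}\exp\big(\lambda\,\mathrm{KL}(\rho\|\pi)-D\big),$$

where $D\ge0$ is the *path dissipation*. The authors of [1] prove strict KL descent, global convergence when the forward KL stays bounded or the dissipation vanishes, and local quadratic convergence. They also propose continuation in $\tau$ as an optional complement. Their global theorems give no rate, and their local radius is not quantified.

There are reasons to expect a fast rate. Without $D$, the update is entropic mirror descent [2], which contracts the log-density ratio by the factor $1-\lambda$. The underlying Fisher–Rao flow converges at an exponential rate that does not depend on the target [3, 4]. The question is therefore how much time the path dissipation can cost.

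We study this question for targets with finitely many modes. Finite supports arise when flows are applied to categorical data [5], and they isolate the task of correcting mode weights. That task is already known to be difficult for single-particle plug-in guidance [6]. We find that the dissipation has two effects on rare modes. A mode of weight $e^{-G}$ recovers slowly, since $G$ falls by only $O(\log G)$ per stage. While it recovers, it can multiply the negative log-weight of an even rarer mode by a constant factor at every stage. The second mode then needs exponentially longer to recover, and meanwhile it does the same to a third.

Chains in which each delay lengthens the next are a known source of lower bounds. They have been used for gradient descent [7], softmax policy gradient [8], and learning in potential games [9], with exponential or doubly exponential outcomes. We borrow this architecture. Our amplification mechanism comes from the path dissipation, and each link adds a full exponential.

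Our contributions are as follows.

1. **A non-elementary lower bound.** With $n+1$ modes and reward range $L$, the KL error can stay above a constant for $\exp_{n-1}(\Omega(L/\log L))$ stages (Theorem 6).

2. **Slow convergence under small rewards.** A start that is arbitrarily close to the target in the uniform norm of the log-density ratio can need $\exp_{n-4}(1/\varepsilon)$ stages (Theorem 7). In this norm, local quadratic convergence cannot hold uniformly over targets.

3. **Extension to smooth positive densities.** For full steps, both lower bounds hold for Gaussian mixtures (Theorem 8).

4. **A matching upper bound.** On every finite support, the full-step iteration converges without further assumptions, within $\exp_{n-1}(O(L/\log L))$ stages (Theorem 9). Both the height of the tower and the order of its top entry are therefore sharp.

5. **A polynomial bound for continuation.** One stage per temperature level suffices on a grid of $O(L^2)$ levels (Proposition 11).

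## 2 Preliminaries

### 2.1 Newton Matching in Signal-to-Noise Coordinates

Consider the interpolant $X_t=\alpha_tX_1+\beta_tX_0$ with $X_0\sim\mathcal N(0,I_d)$. We use the variables $w=\alpha_t/\beta_t\in[0,\infty)$ and $z=x_t/\beta_t$, which remove the dependence on the schedule. A prime denotes $\mathrm d/\mathrm dw$.

Let $\rho$ be the current law and $f$ a terminal observable with mean $\bar f=\mathbb E_\rho f$. Let $\varphi$ be the standard Gaussian density, and define

$$p_w(z)=\int\varphi(z-wx)\,\rho(\mathrm dx),\qquad u(x)=\tfrac12|z-wx|^2,\qquad \ell=-\log\int e^{-u}\,\mathrm d\rho\ge0.$$

The posterior at $(w,z)$ is $e^{\ell-u}\rho$. We write $\langle\cdot\rangle$, $\mathrm{Cov}$, and $\mathrm{Var}$ for its moments, and set $m=\langle X\rangle$, $V=\langle f\rangle$, and $\Gamma=\mathrm{Cov}(X,f)$.

The conditional velocity equals $(\dot\beta_t/\beta_t)x_t+\beta_t\dot w\,x_1$. Hence the tangential update of [1, Section 5] and its dissipation over an interval $I$ become

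$$z'=m+\Gamma,\qquad z(0)\sim\mathcal N(0,I_d),\qquad D[I]=\int_I w|\Gamma|^2\,\mathrm dw.\tag{1}$$

We write $D=D[0,\infty)$. The updated law $\rho^+$ is the law of $\lim_{w\to\infty}z(w)/w$. A Newton Matching stage takes $f=\lambda\log(\pi/\rho)$, and $\lambda=1$ is the full step.

### 2.2 Trajectory-Wise Identities

The following lemma is applied to finitely supported laws and to the smooth densities of Appendix B. In both cases, we may differentiate under the integral.

**Lemma 1.** *Let $\nu_w$ be the density of $z(w)$, and put $\zeta=z-wm$. Along every trajectory of (1),*

$$V'=w|\Gamma|^2+\zeta\cdot\Gamma-w\,\mathrm{Cov}(f,|X-m|^2),\tag{2}$$

$$\nu_w(z(w))=p_w(z(w))\exp\big(V-\bar f-D[0,w]\big),\tag{3}$$

$$(V+\ell)'=w|\Gamma|^2+w\operatorname{tr}\mathrm{Cov}(X)-\tfrac2w\,\mathrm{Cov}(f,u).\tag{4}$$

*Proof.* Along a trajectory, $u'=(\zeta-w(X-m))\cdot(\Gamma-(X-m))$. Thus $V'=-\mathrm{Cov}(f,u')$ gives (2), and

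$$\ell'=\langle u'\rangle=\zeta\cdot\Gamma+w\operatorname{tr}\mathrm{Cov}(X).$$

The continuity equation gives $(\log\nu_w)'=-w\operatorname{tr}\mathrm{Cov}(X)-w\,\mathrm{Cov}(f,|X-m|^2)$. This equals $(V-\ell)'-w|\Gamma|^2$, which proves (3). Finally, (4) follows from $\mathrm{Cov}(f,u)=-w\zeta\cdot\Gamma+\frac{w^2}2\mathrm{Cov}(f,|X-m|^2)$. ∎

Identity (3) is the trajectory-wise identity of [1, Section 5.2]. Identity (4) supplies our upper bounds on the dissipation.

## 3 Problem Formulation

### 3.1 Targets with Finitely Many Modes

Let $x_0,\dots,x_n\in\mathbb R^d$ be distinct atoms, and identify a law with its weight vector $a$. We call $G_i=\log(1/a_i)$ the *depth* of atom $i$. We write $s_i$ for its posterior weight and $f_i=f(x_i)$.

We always have $-C_0\le f_i\le G_i$ for some constant $C_0$. The constant in the next lemma depends only on $C_0$ and the atoms. Late-time capture by an atom is known for the unperturbed flow [10, 11]. We need a version that is uniform in the weights.

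**Lemma 2.** *For each $i$ with $a_i>0$ and each $\xi\in\mathbb R^d$, exactly one trajectory satisfies $z(w)-wx_i\to\xi$. For $w\ge W:=C(1+|\xi|+\sqrt{G_i})$, it satisfies*

$$|z-wx_i-\xi|\le1,\qquad \sum_{l\ne i}s_l(1+|f_l|+|f_i|)\le\tfrac12e^{-w^2/C}.\tag{5}$$

*Let $D_i(\xi)$ be its dissipation. Almost every trajectory is of this form, and the pair $(i,\xi)$ has density $a_ie^{f_i-\bar f-D_i(\xi)}\varphi(\xi)$.*

*Proof.* Let $\delta$ be the smallest distance between atoms. In the cone $|z-wx_i|\le\delta w/4$, we have $s_l\le a_le^{G_i-\delta^2w^2/4}$ for $l\neq i$. Since $a_l|f_l|\le C$, the sum in (5) is at most $\frac12e^{-\delta^2w^2/8}$ there once $w\ge C(1+\sqrt{G_i})$. Consequently, $m+\Gamma-x_i$ and its $z$-derivative are $O(we^{-\delta^2w^2/8})$.

Solving from $w=\infty$ by contraction gives existence, uniqueness, and (5). It also shows that the map $z(w)-wx_i\mapsto\xi$ tends to the identity in $C^1$ on compact sets. Letting $w\to\infty$ in (3) yields the density.

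Finally, (3) gives $\nu_w\le e^{\max f-\min f}p_w$. So the distance from $z(w)$ to $\{wx_i:a_i>0\}$ is tight in $w$, and almost every trajectory is captured. ∎

Let $\bar D_i$ be the mean dissipation conditional on ending at atom $i$. With $\xi\sim\mathcal N(0,I_d)$, Lemma 2 and Jensen's inequality give

$$a_i^+=a_ie^{f_i-\bar f}\,\mathbb Ee^{-D_i(\xi)},\qquad \bar D_i\le-\log\mathbb Ee^{-D_i(\xi)}.\tag{6}$$

### 3.2 Stage Complexity

Let $\pi$ have positive weights, and write $\operatorname{osc}f=\max f-\min f$. Let $T(L,\varepsilon)$ be the largest number of full stages needed to reach $\mathrm{KL}(a^k\|\pi)\le\varepsilon$, over all starts with

$$\operatorname{osc}\log(\pi/a^0)\le L.$$

When fine-tuning starts at the base model, the left-hand side is $\tau\operatorname{osc}r$. We set $\exp_0(x)=x$ and $\exp_{q+1}(x)=e^{\exp_q(x)}$.

## 4 Lower Bounds for Newton Matching

Section 4.1 defines the atoms and describes one stage. Section 4.2 iterates this description, and Section 4.3 transfers the result to smooth densities.

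### 4.1 Construction and One-Stage Estimates

Put $c_1=0$ and $c_j=100^{\,j-n-1}/n$ for $2\le j\le n+1$. Let $x_0=0$, and let $x_1,\dots,x_n\in\mathbb R^n$ be unit vectors with

$$x_j\cdot x_{j-1}=c_j,\qquad x_j\cdot x_l=-3c_j\quad(1\le l\le j-2).\tag{7}$$

The off-diagonal entries in each row of this Gram matrix have absolute sum at most $0.03$. So the vectors exist and are linearly independent. All distances between atoms lie in $[1,3/2]$.

The positive inner product in (7) creates the interaction. Traced backward, a typical trajectory ending at $x_j$ meets the layer where the posterior switches from $x_0$ to $x_{j-1}$, and it is dragged along that layer. If $f_{j-1}>f_0$, this costs dissipation proportional to $G_j$. The negative inner products keep the earlier atoms out of the way.

**Proposition 3.** *There are constants $G_*$ and $C$, depending only on $n$, with the following property. Suppose that*

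$$a_0\ge\tfrac12,\qquad |f_0|\le1,\qquad f_0-1\le f_i\le G_i\quad\text{for all }i.\tag{8}$$

*Let $j\ge1$, and assume that $G:=G_j\ge G_*$, that $f_j\ge f_0$, and that $G_l\ge G$ for all $l>j$. Then:*

*(i) $G_j^+\le(1+c_j^2)G+C\sqrt G$.*

*(ii) $\bar D_j\ge f_j-C\log G$.*

*(iii) If $j\ge2$, $\Delta:=f_{j-1}-f_0>0$, and $G_{j-1}\le c_j^2G/200$, then*

$$\bar D_j\ge f_j+\Big(\frac{\Delta}{\Delta+4}\Big)^2\frac{c_j^2G}{100}-C\log G.$$

The proof is deferred to Appendix A.

### 4.2 A Cascade of Delays

Assume $\pi_0\ge2/3$. We work with a relaxation of the iteration that also covers limits of Gaussian mixtures.

**Definition 4.** A sequence $(a^k,h^k)_{k\ge0}$ with positive weights and observables $f^k=\lambda_kh^k$ is *admissible* if $a^{k+1}$ is the update of $(a^k,f^k)$ and, for all $i$ and $k$,

$$\log\pi_0\le h_i^k\le\log(\pi_i/a_i^k),\qquad h_i^{k+1}\ge h_i^k-f_i^k+\bar D_i^k-1.\tag{9}$$

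The first condition gives $a_i^k\le\pi_i/\pi_0$. Hence $a_0^k\ge2-1/\pi_0\ge1/2$ and $h_0^k\le\log\pi_0+\log2$, so (8) holds at every stage. Since $\mathrm{KL}(a\|\pi)$ is the sum of the nonnegative terms $a_i\log(a_i/\pi_i)-a_i+\pi_i$, we also have

$$h_n^k\ge2\quad\Longrightarrow\quad\mathrm{KL}(a^k\|\pi)\ge(1-3e^{-2})\pi_n>\pi_n/2.\tag{10}$$

Newton Matching is admissible, with $h^k=\log(\pi/a^k)$, whenever $a^0\le\pi/\pi_0$. Indeed, $K:=\mathrm{KL}(a\|\pi)\le\log\max_i(a_i/\pi_i)$, and (6) gives $a_i^+\le a_i^{1-\lambda}\pi_i^\lambda e^{\lambda K}$. Thus $\max_i(a_i/\pi_i)$ never increases. The second condition in (9) follows from (6) and $\bar f=-\lambda K\ge-1$.

**Lemma 5.** *Fix $\vartheta>0$, $\lambda_*\in(0,1]$, and $j_0\in\{1,2\}$ with $j_0\le n$. Consider an admissible sequence with $\lambda_k\in[\lambda_*,1]$ and*

$$h_j^0\ge\vartheta L,\quad G_j^0\le2L\quad(j_0\le j\le n),\qquad G_{j-1}^0\le c_j^2h_j^0/200\quad(j_0<j\le n).$$

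*If $L$ is large, then $h_n^k\ge2$ for all $k\le\exp_{n-1}(\kappa L/\log L)$ when $j_0=1$, and for all $k\le\exp_{n-2}(\kappa\sqrt L)$ when $j_0=2$. The constant $\kappa>0$ and the threshold on $L$ depend only on $n,\vartheta,\lambda_*$.*

*Proof.* Put $\gamma_j=c_j^2/500$, so that $c_j^2<\gamma_{j+1}/2$. Let $\kappa_0>0$ be small. Set $T_{j_0}=\lfloor\kappa_0L/\log L\rfloor$ if $j_0=1$, and $T_{j_0}=\lfloor\kappa_0\sqrt L\rfloor$ if $j_0=2$. For $j>j_0$, set

$$P_j=h_j^0(1+\gamma_j)^{T_{j-1}},\qquad T_j=\lfloor\kappa_0\sqrt{P_j}\rfloor.$$

For large $L$, we have $T_j\ge\exp(\gamma_jT_{j-1}/3)>T_{j-1}$. We prove the following statements by induction on $k$, for all $j\ge j_0$ at once.

- (a) If $k\le T_j$, then $G_j^k\le G_j^0(1+\gamma_{j+1})^k$.
- (b) If $j>j_0$ and $k\le T_{j-1}$, then $h_j^k\ge h_j^0(1+\gamma_j)^k$.
- (c) If $k\le T_j$, then $h_j^k\ge\vartheta L/2$.

Suppose they hold up to stage $k$, and let $k<T_j$. Whenever $l>j_0$ and $k\le T_{l-1}$, statements (a) and (b) give

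$$G_{l-1}^k\le c_l^2h_l^k/200\le c_l^2G_l^k/200.\tag{11}$$

This covers every $l>j$. Together with (c), it shows that Proposition 3 applies to atom $j$. Part (i) proves (a) at stage $k+1$.

If $j>j_0$ and $k<T_{j-1}$, then (11) also holds for $l=j$, and (c) gives $f_{j-1}^k-f_0^k\ge4$. Part (iii) and (9) yield

$$h_j^{k+1}\ge h_j^k+c_j^2G_j^k/400-C\log G_j^k\ge(1+\gamma_j)h_j^k.$$

This proves (b), and it proves (c) in this range.

In each remaining stage, part (ii) shows that $h_j$ loses at most $C\log G_j^k\le C(\log L+k)$. The total loss by stage $T_j$ is at most $CT_j(\log L+T_j)$. This is at most $P_j/2$ if $j>j_0$, and at most $\vartheta L/2$ if $j=j_0=2$.

If $j=j_0=1$, then $c_1=0$, and part (i) gives $\sqrt{G_1^k}\le\sqrt{2L}+Ck$. The total loss is then at most $CT_1\log L\le\vartheta L/2$. This proves (c).

Iterating $T_j\ge\exp(\gamma_jT_{j-1}/3)$ gives $T_n\ge\exp_{n-j_0}(\kappa_1T_{j_0})$ for some $\kappa_1>0$. ∎

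We first apply the cascade to a fixed target and a large reward.

**Theorem 6.** *Let $n\ge1$, let $\pi$ be a positive target on the atoms (7) with $\pi_0\ge2/3$, and let $\lambda_*\in(0,1]$. There is $\kappa>0$ such that, for every large $L$, some start $a^0$ with $\operatorname{osc}\log(\pi/a^0)\le L$ has the following property. For every choice of stepsizes $\lambda_k\in[\lambda_*,1]$,*

$$\mathrm{KL}(a^k\|\pi)>\pi_n/2\qquad\text{for all }k\le\exp_{n-1}(\kappa L/\log L).$$

*Proof.* Set $L_n=L-1$ and $L_{j-1}=c_j^2L_j/400$ for $j\ge2$. Let $a_j^0=\pi_je^{-L_j}$ for $j\ge1$, and give the remaining mass to $x_0$. Then $a^0\le\pi/\pi_0$, and the oscillation is at most $L$. For large $L$, we have $G_j^0\le2L_j$. Lemma 5 with $j_0=1$ and (10) finish the proof. ∎

For example, we may take $\pi_n=1/4$. The error then starts at no more than $\log(3/2)$, decreases at every stage, and stays above $1/8$ throughout this period.

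A large reward is not needed when the target itself has rare modes. In that case, the first stage creates the large imbalances.

**Theorem 7.** *Let $n\ge4$ and $b\in(0,1]$. For every small $\varepsilon>0$, there are positive laws $\pi,a^0$ on the atoms (7) with $\max_i|\log(\pi_i/a_i^0)|\le b$ such that the full-step iteration satisfies*

$$\mathrm{KL}(a^k\|\pi)>\varepsilon\qquad\text{for all }k\le\exp_{n-4}(1/\varepsilon).$$

*Proof.* Put $L=L_n=\log(1/(2\varepsilon))$ and $L_{j-1}=10^{-7}b^2c_j^4L_j$ for $j\ge2$. For $j\ge1$, let $\pi_j=e^{-L_j}$ and $a_j^0=e^{-b}\pi_j$. Give the remaining masses to $x_0$. For small $\varepsilon$, we have $\pi_0\ge2/3$ and $h_0^0\in[-b,0]$.

At the first stage, Proposition 3 applies to every $j\ge2$ with $\Delta\ge b$. It gives

$$h_j^1\ge b^2c_j^2L_j/3000,\qquad G_j^1\le2L_j.$$

Hence Lemma 5 applies from stage one with $j_0=2$. The claim follows from (10), since $\pi_n/2=\varepsilon$ and $\exp_2(\kappa\sqrt L)\ge1/\varepsilon$. ∎

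### 4.3 Extension to Gaussian Mixtures

The analysis in [1] is stated for positive densities. For $\sigma>0$, define

$$\pi^\sigma=\sum_i\pi_i\,\mathcal N(x_i,\sigma^2I),\qquad \rho_0^\sigma=\sum_ia_i^0\,\mathcal N(x_i,\sigma^2I).$$

The ratio $\rho_0^\sigma/\pi^\sigma$ is a pointwise convex combination of the numbers $a_i^0/\pi_i$. The reward is therefore smooth and obeys the same bounds as before.

The limit $\sigma\to0$ need not be the iteration on atoms, because each stage also distorts the shape of every mode. It is, however, an admissible sequence.

**Theorem 8.** *Take an instance from Theorem 6 or Theorem 7. For every $\sigma>0$, the full-step iterates $\rho_k^\sigma$ with target $\pi^\sigma$ are well-defined smooth positive densities. For all sufficiently small $\sigma$, the same lower bound holds for $\mathrm{KL}(\rho_k^\sigma\|\pi^\sigma)$ over the same range of $k$.*

The proof is deferred to Appendix B. The threshold on $\sigma$ depends on the instance and is not quantified.

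## 5 Convergence Guarantees on Finite Supports

In this section, the atoms are arbitrary distinct points of $\mathbb R^d$, and all steps are full. We write $M(a)=3+\max_i\log(1/a_i)$.

### 5.1 Global Convergence and a Matching Upper Bound

**Theorem 9.** *For every positive target on $n+1\ge2$ atoms, Newton Matching converges from every positive start. There is a constant $C$, depending only on the atoms and on $\pi$, such that for $L\ge3$ and $\varepsilon\le e^{-3}$,*

$$T(L,\varepsilon)\le\exp_{n-1}(CL/\log L)+C\log\log(1/\varepsilon).$$

The proof is deferred to Appendix C. For the targets of Theorem 6 and every fixed $\varepsilon\le\pi_n/2$, the two bounds combine to give

$$T(L,\varepsilon)=\exp_{n-1}\big(\Theta(L/\log L)\big).$$

Thus the worst case is $\Theta(L/\log L)$ stages for two modes, exponential for three, and doubly exponential for four. Since $a^k\to\pi$, the forward KL is bounded along each of these runs. The delay therefore occurs even when the anti-collapse condition of [1, Section 7.1.3] holds.

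### 5.2 Local Quadratic Convergence and Continuation

We first give an explicit local radius.

**Lemma 10.** *There is a constant $C_1$, depending only on the atoms, such that $\operatorname{osc}\log(\pi/a)\le1$ implies*

$$\operatorname{osc}\log(\pi/a^+)\le C_1M(a)\big(\operatorname{osc}\log(\pi/a)\big)^2.$$

*Proof.* Here $|f_i|\le1$, so Lemma 2 applies with $C_0=1$. We have $|\Gamma|\le C(1-s_i)\operatorname{osc}f$. Thus (5) gives $D_i(\xi)\le C(\operatorname{osc}f)^2(M(a)+|\xi|^2)$. By (6), $\log(\pi_i/a_i^+)-\bar f$ equals $-\log\mathbb Ee^{-D_i}$, which lies in $[0,\mathbb ED_i]$. ∎

The next result is a version of the continuation scheme of [1, Section 7.2.2] with one stage per level.

**Proposition 11.** *Let $\operatorname{osc}\log(\pi/a^0)\le L$ and $J=\lceil C_2L(L+M(\pi))\rceil$, where $C_2$ is large and depends only on the atoms. For $k=1,\dots,J$, perform one stage with target $\pi^{(k)}\propto(a^0)^{1-k/J}\pi^{k/J}$. After that, $O(\log\log(1/\varepsilon))$ stages with target $\pi$ reach KL error $\varepsilon$.*

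*Proof.* We claim that $\operatorname{osc}\log(\pi^{(k)}/a^k)\le L/J$ for $k\le J$. This holds at $k=0$. If it holds at $k$, then $\operatorname{osc}\log(\pi^{(k+1)}/a^k)\le2L/J\le1$ and $M(a^k)\le M(\pi)+L+1$. By Lemma 10, the next error is at most

$$4C_1(M(\pi)+L+1)L^2/J^2\le L/J.$$

At $k=J$, the error lies within the quadratic-convergence radius of Lemma 10. The KL error is at most the oscillation. ∎

On the instances of Theorems 6 and 7, continuation therefore needs $O(L^2)$ and $O(\log(1/\varepsilon))$ stages, respectively.

## 6 Conclusion

We determined the worst-case stage complexity of full-step Newton Matching on a fixed number of modes, in the limit of large rewards. Each mode beyond the second can add one exponential. Constant damping does not remove the delay, and a small reward does not prevent it. Continuation reduces it to a quadratic. Our upper bounds concern finite supports; the complexity for Gaussian mixtures of a fixed width is not settled here.

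## Appendices

Appendix A proves the one-stage estimates, Appendix B treats Gaussian mixtures, and Appendix C proves the upper bound.

## A Proof of Proposition 3

Write $c=c_j\le1/200$ and $R=\sqrt{2G}$. Constants depend only on $n$, and $G$ is large. A term is *negligible* if it is $O(G^{-q}(1+w)^{-q})$ for every $q$. All trajectories below end at $x_j$ and are indexed by $\xi$ as in Lemma 2.

### A.1 Reduction to Two Atoms

For $i\ge1$, put $\Delta_i=f_i-f_0$ and $H_i=G_i-G_0$. By (8), we have $H_i\ge\max\{0,G_i-\log2\}$ and $-1\le\Delta_i\le H_i+2$. Define

$$y_i=z\cdot x_i,\qquad\theta_i=\log\frac{s_i}{s_0}=wy_i-\frac{w^2}2-H_i,\qquad\hat s_i=\frac{e^{\theta_i}}{1+e^{\theta_i}},\qquad g_i=\Delta_i\hat s_i(1-\hat s_i).$$

Since $s_i\le\hat s_i\le e^{\theta_i}$, we have $H_i\le w|z|+\log(1/\hat s_i)$. Consequently,

$$\hat s_i(1+|f_i|)\le C\min\{e^{wy_i-w^2/2},\ 1+w|z|\}.\tag{12}$$

Suppose that, on some interval, $|z|\le C(R+w)$ and $s_l(1+|f_l|)$ is negligible for all $l\notin\{0,i\}$. By (12), up to negligible terms,

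$$\Gamma=g_ix_i,\qquad z'=(\hat s_i+g_i)x_i,\qquad\text{where }\hat s_i+g_i\ge0.\tag{13}$$

The two-atom counterpart of $V+\ell$ is $F_i=\Delta_i\hat s_i+y_i^2/2-\log(1+e^{\theta_i})$. Direct differentiation gives, up to negligible terms,

$$F_i'=wg_i^2+w\hat s_i(1-\hat s_i)+\tfrac2wg_i(\theta_i+H_i).$$

If $\Delta_i\ge0$, then $g_i(\theta_i+H_i)\ge-\Delta_ie^{-H_i}\ge-C$. In that case, again up to negligible terms,

$$F_i'\ge w|\Gamma|^2-\frac Cw\mathbf 1_{\{\theta_i<0\}},\qquad F_i\ge\min\Big\{\frac{y_i^2}2,\ H_i+\frac{(y_i-w)^2}2\Big\}-\log2.\tag{14}$$

### A.2 A Rough Lower Bound

We first show that

$$D_j(\xi)\ge f_j-CG^{4/5}\qquad\text{for }|\xi|\le2R.\tag{15}$$

We may assume $D_j(\xi)\le G$. Take $W=CR$ in Lemma 2. By Cauchy–Schwarz, on $[1,W]$,

$$|z|\le CR+\int_1^W|\Gamma|\,\mathrm dw\le CR+\sqrt{G\log W}\le G^{3/5}.$$

Thus $V\le CG^{3/5}$ at $w=1$ by (12), whereas $V\ge f_j-1$ at $w=W$.

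The coefficients in $\Gamma=\sum_ls_l(f_l-V)x_l$ sum to zero, and the atoms are affinely independent. Hence $\langle|f-V|\rangle\le C|\Gamma|$, and (2) gives $V'\le w|\Gamma|^2+CG^{3/5}|\Gamma|$.

Let $S$ be the set of real numbers at distance at least $G^{4/5}$ from every $f_l$. When $V\in S$, we have $|\Gamma|\ge G^{4/5}/C$, so

$$V'\le(1+CG^{-1/5})\,w|\Gamma|^2.$$

On $[1,W]$, the function $V$ crosses upward a subset of $S$ of measure at least $f_j-CG^{4/5}$. Integrating over the times when $V\in S$ proves (15).

### A.3 Late Times

In this subsection and the next, assume

$$|\xi|\le r_0:=\tfrac34cR+G^{9/20}\le R/100.$$

We claim that, on $[R/4,\infty)$,

$$|z|\le8w,\qquad y_l\le w/4\quad(l\ne0,j).\tag{16}$$

These bounds hold for large $w$. Follow the trajectory backward for as long as they hold. By (12), the reduction (13) applies with $i=j$. In particular, $z=y_jx_j+\xi^\perp+o(1)$, where $\xi^\perp=\xi-(\xi\cdot x_j)x_j$.

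We have $\theta_j\ge0$ for $w\ge CR$. So integrating (14) gives

$$F_j(w)+D[w,\infty)\le F_j(\infty)+C\le f_j+G+\tfrac12(\xi\cdot x_j)^2+C\le2.01G.\tag{17}$$

By the second part of (14), either $|y_j|\le1.42R$ or $|y_j-w|\le1.01R$. In both cases $|y_j|\le6w$. Since $|x_j\cdot x_l|\le0.015$, both inequalities in (16) are strict. By continuity, they hold down to $w=R/4$.

Put $y_*=y_j(R/4)$. Then $|y_*|\le1.42R$, so $\theta_j(R/4)\le-G/4$. Moving forward, $y_j'$ is negligible until $\theta_j$ first reaches $-G^{1/5}$. At that time,

$$y_j=\frac w2+\frac{H_j-G^{1/5}}w\ge\sqrt{2(H_j-G^{1/5})}.$$

Therefore

$$R-1\le y_*\le1.42R.\tag{18}$$

We also have $\theta_j'=y_j-w+wy_j'\le w(g_j+7)$. Regarding $g_j$ as a function of $\theta_j$, we obtain

$$\int_{R/4}^\infty wg_j^2\,\mathrm dw\ge\int_{-G/4}^\infty\frac{g_j^2}{g_j+7}\,\mathrm d\theta\ge\int_{-G/4}^\infty\big(g_j-\min\{g_j,7\}\big)\,\mathrm d\theta.$$

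The integral of $g_j$ is $\Delta_j-o(1)$. The integral of the minimum is $O(\log G)$, because $g_j\le\Delta_je^{-|\theta|}$. Hence

$$D[R/4,\infty)\ge f_j-C\log G.\tag{19}$$

### A.4 Early Times

Suppose first that $j\ge2$, and write $i=j-1$. By (18),

$$Y:=y_i(R/4)=cy_*+\xi^\perp\cdot x_i+o(1)\in[cR/5,\ 3cR].$$

Put $w_0=G^{-1/4}$. We claim that, on $[w_0,R/4]$,

$$|z|\le1.6R,\qquad y_l\le-cR\quad(1\le l\le j-2).\tag{20}$$

These bounds hold at $R/4$ by (7) and (18). While they hold, $s_l(1+|f_l|)$ is at most $Ce^{-cRw_0}$ for $1\le l\le j-2$, and at most $CG_le^{0.8G-G_l}$ for $l\ge j$. Both quantities are negligible, so (13) applies to atom $i$.

It follows that $y_i\le Y+1$. When $y_i\le0$, (12) gives $\hat s_i+g_i\le Ce^{-w^2/2}$, so also $y_i\ge-C$. Since $z(w)=z(R/4)-(Y-y_i)x_i+o(1)$, we get

$$|z|\le1.43R+3cR+C,\qquad y_l\le-3c(R-1)+r_0+0.045cR+C.$$

Both inequalities in (20) are therefore strict, which proves the claim.

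If $j=1$, the same argument shows that $z'$ and $\Gamma$ are negligible on $[w_0,R/4]$, and we set $Y=0$. For every $j$, (12) gives $|z'|+|\Gamma|\le C(1+w|z|)$. Thus $|z|\le2R$ on $[0,w_0]$, and $D[0,w_0]\le C$.

**Upper bound.** Let $j\ge2$. By (12), $\hat s_i(1+|f_i|)$ is negligible on $[3Y,R/4]$. If $\Delta_i\ge0$, we integrate (14), using $F_i(R/4)\le Y^2/2+1$. If $\Delta_i<0$, we use $|g_i|\le1/4$ on $[w_0,3Y]$. In all cases, including $j=1$,

$$D[0,R/4]\le Y^2/2+C\log G.\tag{21}$$

**Lower bound.** Assume the hypotheses of part (iii). If $\hat s_i=3/4$ at some time in $[w_0,R/4]$, then $y_i>w/2$ and $y_i'\ge3/4-o(1)$. Hence $\theta_i'=y_i-w+wy_i'>0$. So $\hat s_i$ cannot leave $[3/4,1]$ in forward time. Since it is negligible at $R/4$, it stays below $3/4$ throughout. This gives

$$g_i\ge\frac{\Delta}{\Delta+4}(\hat s_i+g_i).$$

Moreover, $H_i\le c^2G/200\le Y^2/16$. Thus

$$y_i(Y/2)\le\frac Y4+\frac{2(H_i+\log3)}Y\le\frac{3Y}8+o(1),$$

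whereas $y_i(3Y)=Y+o(1)$. By (13), $\int_{Y/2}^{3Y}(\hat s_i+g_i)\,\mathrm dw\ge Y/2$. Cauchy–Schwarz now yields

$$D[Y/2,3Y]\ge\Big(\frac\Delta{\Delta+4}\Big)^2\frac{Y^2}{4\log6}-1\ge\Big(\frac\Delta{\Delta+4}\Big)^2\frac{c^2G}{100}-1.\tag{22}$$

### A.5 Averaging over Trajectories

Take $\xi$ in the unit ball centered at $-\frac12cR\,x_{j-1}$. Then $|\xi|\le r_0$, and

$$\xi\cdot x_j=-\tfrac12c^2R+O(1),\qquad Y=cy_*-\tfrac12(1-c^2)cR+O(1).$$

Since $F_j(R/4)\ge y_*^2/2-1$, (17) and (21) give

$$D_j(\xi)+\frac{|\xi|^2}2\le f_j+G+\frac{(c^4+c^2)R^2}8-\frac{y_*^2}2+\frac12\Big(cy_*-\frac{(1-c^2)cR}2\Big)^2+CR.$$

The right-hand side decreases in $y_*$ on the range (18). At $y_*=R-1$, it is at most $f_j+0.51c^2G+CR$. Integrating over the ball gives

$$\mathbb Ee^{-D_j(\xi)}\ge\exp\big(-f_j-0.51c^2G-C\sqrt G\big).\tag{23}$$

Since $|\bar f|\le C$, part (i) follows from (6).

By Lemma 2, (15), and (23), the probability of $|\xi|>r_0$, conditional on ending at $x_j$, is at most

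$$e^{0.51c^2G+CG^{4/5}}\Big(\mathbb P(|N|>r_0)+e^G\,\mathbb P(|N|>2R)\Big),\qquad N\sim\mathcal N(0,I_n).$$

This is at most $1/G$, because $r_0^2/2\ge\frac9{16}c^2G+\frac12G^{9/10}$ and $(2R)^2/2=4G$. On the complementary event, (19) holds, and so does (22) under the hypotheses of part (iii). These two bounds concern disjoint time intervals and are of size $O(G)$. Since $D\ge0$, parts (ii) and (iii) follow. ∎

## B Proof of Theorem 8

### B.1 Well-Posedness

Let $\mathcal G_\sigma$ consist of the densities $\exp(-|x|^2/(2\sigma^2)+\psi(x))$ for which $\psi$ is smooth and each derivative of positive order is bounded. This class contains $\pi^\sigma$ and $\rho_0^\sigma$. Let $\rho\in\mathcal G_\sigma$ and $f=\log(\pi^\sigma/\rho)$, and put

$$t=\frac{\sigma w}{\sqrt{1+\sigma^2w^2}},\qquad\tilde z=\frac z{\sqrt{1+\sigma^2w^2}},\qquad\chi=\sigma t\tilde z.$$

The posterior is $\mathcal N(\chi,\sigma^2(1-t^2)I)$ tilted by $e^\psi$. Let $Q$ be the normalizing constant of this tilt. Then (1) becomes

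$$\frac{\mathrm d\tilde z}{\mathrm dt}=\sigma\nabla_\chi(\log Q+V),\qquad D=\sigma^2\int_0^1t\,|\nabla_\chi V|^2\,\mathrm dt.$$

Every $\chi$-derivative of $\log Q$ and $V$ of positive order is bounded uniformly on $t\in[0,1]$. Indeed, these derivatives are sums of posterior cumulants of $f$ and of derivatives of $f$ and $\psi$, in which $f$ itself enters only centered. The function $f$ is Lipschitz, and the centered posterior moments are bounded because $\psi$ is Lipschitz.

The terminal map $z(0)\mapsto\sigma\tilde z(1)$ is therefore a diffeomorphism. As a function of the endpoint, $D$ has bounded derivatives. Letting $w\to\infty$ in (3) gives

$$\rho^+=\pi^\sigma e^{K-D}\in\mathcal G_\sigma,\qquad K=\mathrm{KL}(\rho\|\pi^\sigma).\tag{24}$$

By induction, $\rho_k^\sigma\le\pi^\sigma/\pi_0$ and $K\le\log(1/\pi_0)\le1$ at every stage. Moreover, $\mathbb ED=K-\mathrm{KL}(\rho^+\|\pi^\sigma)\le1$.

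### B.2 A Uniform Tail Estimate

Let $\sigma\le1$ and $w\ge2$. Jensen's inequality gives $e^V\le\langle\pi^\sigma/\rho\rangle$. By (3), $\nu_w$ is then at most $e^K$ times the marginal $p_w$ associated with $\pi^\sigma$. Thus $\mathbb E|z(w)|^2\le Cw^2$, and the differential entropy of $\nu_w$ is at most $C\log w$.

The KL divergence from the posterior to $\pi^\sigma$ equals $\ell-V-\langle u\rangle$ and is nonnegative. Using (3) again, we get

$$\tfrac12|z-wm|^2\le\langle u\rangle\le\ell-V\le K-\log\nu_w(z).$$

Hence $\mathbb E|z-wm|^2\le C\log w$. Now $(z/w)'=(wm-z)/w^2+\Gamma/w$ and $\mathbb ED\le1$. Cauchy–Schwarz gives, uniformly in $\sigma$,

$$\mathbb E\Big|\lim_{w\to\infty}\frac{z(w)}w-\frac{z(W)}W\Big|\le\frac{C\sqrt{\log W}}W\qquad(W\ge2).\tag{25}$$

### B.3 Passage to the Limit

Let $B_i$ be the Voronoi cell of $x_i$, and put $f_k^\sigma=\log(\pi^\sigma/\rho_k^\sigma)$. Both $\rho_k^\sigma$ and $|f_k^\sigma|\rho_k^\sigma$ are bounded by $C\pi^\sigma$. Any sequence $\sigma\to0$ therefore has a subsequence along which, for all $i$ and $k$,

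$$\rho_k^\sigma(B_i)\to a_i^k,\qquad\int_{B_i}f_k^\sigma\,\mathrm d\rho_k^\sigma\to b_i^k.$$

We show by induction that $a_i^k>0$ and that $h_i^k=b_i^k/a_i^k$ defines an admissible sequence. Initially, $h_i^0=\log(\pi_i/a_i^0)$.

Suppose that $a^k$ is positive. The first condition in (9) follows from $f_k^\sigma\ge\log\pi_0$ and Jensen's inequality on $B_i$. Domination by $C\pi^\sigma$ shows that $m$ and $\Gamma$ converge, locally uniformly in $(w,z)$, to the fields of the atomic pair $(a^k,h^k)$.

Start all flows from the same $z(0)$. The trajectories and their dissipations then converge on bounded intervals. By (25), the endpoints converge in probability. So $a^{k+1}$ is the update of $(a^k,h^k)$, and it is positive by (6). Furthermore, (24) and Fatou's lemma give

$$b_i^{k+1}=\lim\mathbb E\big[(D-K)\mathbf 1_{\{\text{endpoint in }B_i\}}\big]\ge a_i^{k+1}(\bar D_i^k-1).$$

This is the second condition in (9) with $\lambda_k=1$.

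The proofs of Theorems 6 and 7 use only admissibility and the initial values, so they apply to the limit. By data processing on the cells $B_i$,

$$\liminf\mathrm{KL}(\rho_k^\sigma\|\pi^\sigma)\ge\mathrm{KL}(a^k\|\pi)>\pi_n/2$$

for each $k$ in the stated finite range. Since the sequence $\sigma\to0$ was arbitrary, the theorem follows. ∎

## C Proof of Theorem 9

Constants now depend on the atoms and on $\pi$. Write $K(a)=\mathrm{KL}(a\|\pi)$. For a nonempty set $A$ of atoms, let $\pi^A$ be $\pi$ conditioned on $A$. On the closed simplex, (6) reads

$$a_i^+=\pi_ie^{K(a)}\,\mathbb Ee^{-D_i(\xi)}\quad(a_i>0),\qquad a_i^+=0\quad(a_i=0).\tag{26}$$

This map is continuous. Indeed, the fields depend continuously on the numbers $a_l$ and $a_lf_l$, and (5) is uniform when $a_i$ stays bounded below. So along a convergent sequence of weights, $a_i^+$ converges for each $i$ in the support of the limit. These limits sum to one, so the other coordinates tend to zero.

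Also, $K(a^+)=K(a)+\sum_ia_i^+\log\mathbb Ee^{-D_i}\le K(a)$. Equality forces $a^+=\pi^A$, where $A$ is the support of $a$. Since $\pi^A$ is the unique minimizer of $K$ on that face, equality holds exactly at the fixed points $a=\pi^A$.

### C.1 Growth of the Depths

**Lemma 12.** *Let $a$ be positive and $M=M(a)$. Then $M(a^+)\le2M+C\log M$. Let $A$ be a nonempty proper set of atoms, and put $H=\min_{i\notin A}G_i$ and $\omega=\operatorname{osc}_Af$. Then*

$$H^+\le H+C\omega^2(1+H)+C\log M.$$

*Proof.* We have $-u(x_i)=f_i+\log(s_i/\pi_i)-\ell$. Completing the square gives

$$-\mathrm{Cov}(f,u)\ge-\tfrac14\mathrm{Var}\big(\log(s/\pi)\big)\ge-C.$$

Therefore (4) yields

$$(V+\ell)'\ge w|\Gamma|^2-C/w.\tag{27}$$

Consider a trajectory ending at $x_i$ with $|\xi|\le1$, and take $W=C\sqrt{1+G_i}$ in Lemma 2. Since $|\Gamma|\le CM$, the dissipation outside $[1/M,W]$ is bounded. We have $V+\ell\ge-C$ everywhere and $V+\ell\le2G_i+C$ at time $W$. So (27) gives $D_i(\xi)\le2G_i+C\log M$. The first claim follows, because (26) implies $G_i^+\le C+\sup_{|\xi|\le1}D_i(\xi)$.

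Now let $i\notin A$ have depth $H$. Let $w_1$ be the first time in $[1/M,W]$ at which $\sum_{l\notin A}s_l\ge M^{-3}$. Since $\ell\ge G_l+\log s_l$ for every $l$, we have $\ell\ge H-C\log M$ at that time. Thus (27) gives $D[w_1,W]\le H+C\log M$.

On $[1/M,w_1)$, we have $|\Gamma|^2\le C\,\mathrm{Var}(f)\le C(\omega^2+1/M)$. This interval contributes at most $C\omega^2(1+H)+C$. ∎

### C.2 Escape from a Face

Fix a nonempty proper set $A$. Along a positive orbit, put

$$\mu_k=\sum_{i\notin A}a_i^k,\qquad Z_k=K(a^k)-K(\pi^A),\qquad E_k=\max\{Z_k,0\}.$$

By (26), $a_i^{k+1}\le\pi_i^Ae^{Z_k}$ for $i\in A$. Since $K$ is bounded on the simplex, this implies

$$\mu_{k+1}\ge1-e^{Z_k},\qquad\|a^{k+1}-\pi^A\|_1\le C(E_k+\mu_{k+1}).\tag{28}$$

Write $Z_{k+1}=\sum_ia_i^{k+1}\log(a_i^{k+1}\pi(A)/\pi_i)$. By $\log x\le x-1$, the terms in $A$ sum to at most $\sum_{i\in A}(a_i^{k+1}-\pi_i^A)^2/\pi_i^A$. The other terms sum to at most $\mu_{k+1}(\log\mu_{k+1}+C)$. Hence, for small $\delta>0$,

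$$\mu_{k+1}\le\delta\quad\Longrightarrow\quad Z_{k+1}\le CE_k^2-\tfrac12\mu_{k+1}\log(1/\mu_{k+1}).\tag{29}$$

Let $U_A$ be the neighborhood of $\pi^A$ on which $K-K(\pi^A)<\delta$ and $\|a-\pi^A\|_1<\delta$.

**Lemma 13.** *Let $\delta$ be small, and let $a^0\in U_A$ be positive with $M=M(a^0)$. The first stage $k_*$ with $\mu_{k_*}>\delta$ satisfies $k_*\le CM/\log M$. At that stage, all atoms in $A$ and at least one further atom have depth at most $C$.*

*Proof.* For $k<k_*$, (29) gives $E_k\le e^{-2^k}$. Let $k_1$ be the first $k\ge1$ at which $k=k_*$ or $\mu_k\ge E_{k-1}^2$. Write $H_k=\min_{i\notin A}G_i^k$.

For $1\le k<k_1$, we have $\mu_k<e^{-2^k}$, so $H_k>2^k$. In the same range, (28) gives $\operatorname{osc}_Af^k\le Ce^{-2^{k-1}}$. Since $M(a^k)\le C^kM$, Lemma 12 yields

$$H_k\le C(M+k\log M+k^2)\qquad(k\le k_1).$$

Comparing the two bounds gives $k_1\le C\log M$ and $H_{k_1}\le CM$.

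Suppose that $k_1<k_*$. Then (29) gives $Z_{k_1}\le-\mu_{k_1}\le-e^{-CM}$. For $k\ge k_1$, write $Z_k=-e^{-t_k}$. If $k+1<k_*$, then (28) gives $e^{-t_k}/2\le\mu_{k+1}\le\delta$. In particular, $t_k\ge16$ for small $\delta$. By (29),

$$t_{k+1}\le t_k-\log(t_k/4)\le t_k-\tfrac12\log t_k.$$

Starting from $t_{k_1}\le CM$, this can continue for only $O(M/\log M)$ stages.

Finally, $a^{k_*-1}$ is within $C\delta$ of $\pi^A$. By the continuity of (26), the weights in $A$ are bounded below at stage $k_*$. Some atom outside $A$ then has weight at least $\delta/n$. ∎

### C.3 Convergence and the Stage Count

**Convergence.** By continuity and descent, every limit point of a positive orbit is some $\pi^A$. Suppose that $A$ is proper, so that $Z_k\downarrow0$. Whenever $a^k$ is close enough to $\pi^A$, continuity gives $\mu_{k+1}\le\delta$. Then (29) and $Z_{k+1}\ge0$ give $\mu_{k+1}\le CZ_k^2$, and (28) gives $\|a^{k+1}-\pi^A\|_1\le CZ_k$. The orbit therefore converges to $\pi^A$, which contradicts Lemma 13. Hence $a^k\to\pi$.

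The same argument applies within each face, with target $\pi^A$. Since $K(a^k)$ is continuous in $a^0$ and monotone in $k$, Dini's theorem makes the convergence uniform on compact subsets of the relative interior of each face.

**Stage count.** Fix $\varepsilon_0>0$ so small that Lemma 10 gives quadratic convergence whenever $K\le\varepsilon_0$. We prove the following claim by induction on $q=0,\dots,n$.

> For every $\Lambda$, there is $C_\Lambda$ with this property. Suppose that $a^0$ is positive, $M(a^0)\le M$, and at most $q$ atoms have depth above $\Lambda$. Then $K\le\varepsilon_0$ within $C_\Lambda$ stages if $q=0$, and within $\exp_{q-1}(C_\Lambda M/\log M)$ stages if $q\ge1$.

The case $q=0$ is uniform convergence. Let $q\ge1$ and $A=\{i:G_i^0\le\Lambda\}$. We may assume that exactly $q$ atoms lie outside $A$.

By uniform convergence on the face $A$ and continuity, there are $k_0$ and $\Lambda'\ge\Lambda$, depending only on $\Lambda$ and the instance, such that $a^{k_0}\in U_A$ whenever every atom outside $A$ has initial depth above $\Lambda'$. If this condition fails, the induction hypothesis applies with $\Lambda'$.

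If it holds, Lemma 13 shows that, after $O(M/\log M)$ stages, at most $q-1$ atoms have depth above a constant. By Lemma 12, the largest depth at that time is at most $\exp(O(M/\log M))$. The induction hypothesis then proves the claim.

Some atom always has depth at most $\log(n+1)$, and $M(a^0)\le L+M(\pi)$. So the case $q=n$ applies to every start in the definition of $T(L,\varepsilon)$. Lemma 10 supplies the final $O(\log\log(1/\varepsilon))$ stages. ∎
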